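\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\ZZ{\mathbb{Z}}
\def\QQ{\mathbb{Q}}
\def\KK{\mathbb{K}}
\numberwithin{equation}{section}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\gr}{gr}
\newcommand{\ncNewton}{\mathop{\rm nc\mbox{-}Newton}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}

\title{An auction algorithm for computing the degree of Dieudonn\'e determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of the degree in $t$ of the Dieudonn\'e determinant of
\[
A[c]=\sum_{k=1}^m A_kx_kt^{c_k},
\]
for $n\times n$ matrices $A_k$ over an arbitrary field, noncommuting variables $x_k$,
and integers $c_k$ with $|c_k|\le C$.
Hirai and Ikeda gave the first algorithm that is polynomial in $n,m,\log C$.
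It solves $O(mn^2\log C)$ noncommutative rank problems and spends a further
$O(m^3n^{4+\omega}\log C)$ operations, where $\omega$ is the exponent of matrix multiplication.
We give a deterministic algorithm that uses
$O(mn^{2+\omega/2}\sqrt{\log n}\,\log(nC))$ operations in total, which is
$O(mn^{3.19}\log(2C))$, and a strongly polynomial algorithm that uses $O(mn^4)$ operations.
Both return an optimal dual solution and an integral optimal point of the nc-Newton polytope.
Neither uses blow-ups or a noncommutative rank subroutine.
They rest on a new optimality certificate, which is a fixed point of a monotone map on pairs of filtrations.
\end{abstract}
Keywords: Edmonds' problem, noncommutative rank, Dieudonn\'e determinant,
filtration, auction algorithm, cost scaling.

\section{Introduction}
The input of {\em Edmonds' problem}~\cite{Edmonds} is a symbolic matrix
\[
A=\sum_{k=1}^m A_kx_k
\]
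with $n\times n$ coefficient matrices $A_k$ over a field $\KK$, and the task is to find its rank.
Bipartite matching and linear matroid intersection are special cases.
If the variables do not commute, the rank is taken over the free skew field and is called the {\em nc-rank}.
It is computable in deterministic polynomial time, by the results of
Garg et al.~\cite{GGOW}, Ivanyos et al.~\cite{IQS}, and Hamada and Hirai~\cite{HamadaHirai}.

The weighted counterpart was introduced by Hirai~\cite{Hirai19}.
Attach an integer cost $c_k$ to each variable by forming
\[
A[c]:=\sum_{k=1}^m A_kx_kt^{c_k},
\]
where $t$ commutes with all $x_k$, and ask for the degree in $t$ of the
Dieudonn\'e determinant $\Det A[c]$.
For the matrix of a bipartite graph this is the assignment problem.
Let $C:=\max\{1,|c_1|,\ldots,|c_m|\}$.
The algorithms of Hirai~\cite{Hirai19} and Oki~\cite{Oki} are polynomial in $n,m,C$.
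The main theorem of Hirai and Ikeda replaces $C$ by $\log C$.
To state it, fix $\omega\in(2,3]$ such that $n\times n$ matrices over $\KK$ can be multiplied
with $O(n^\omega)$ operations; one may take $\omega=2.372$~\cite{ADVXXZ}.
As in their paper, an operation in $\KK$ takes unit time.

\begin{Thm}[\cite{HI}]\label{thm:HI}
$\deg\Det A[c]$ is computable in $O((\rho+m^2n^{2+\omega})\,mn^2\log C)$ time,
where $\rho$ is the time needed to find the nc-rank, together with an optimal vanishing subspace,
of an $n\times n$ matrix with $m$ variables.
\end{Thm}

They removed the dependence on $C$ by Frank--Tardos rounding.
Hirai, Iwamasa, Oki, and Soma~\cite{HIOS} later gave a direct strongly polynomial algorithm
modeled on the Hungarian method, which also treats minors of all sizes.
All these algorithms use an nc-rank algorithm as a subroutine.
We dispense with this subroutine and prove the following.
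Throughout, $n\ge2$.

\begin{Thm}\label{thm:main}
Over any field, $\deg\Det A[c]$ is computable deterministically in
\[
O\bigl(mn^{2+\omega/2}\sqrt{\log n}\,\log(nC)\bigr)
\]
time. In particular, $O(mn^{3.19}\log(2C))$ time suffices.
\end{Thm}

\begin{Thm}\label{thm:strong}
Over any field, $\deg\Det A[c]$ is computable deterministically in $O(mn^4)$ time,
independently of $C$.
\end{Thm}

When the degree is finite, both algorithms also return an optimal solution of Hirai's dual problem
and an integral point maximizing $c^\top u$ over the nc-Newton polytope of~\cite{HI}.
All integers used have $O(\log(mnC))$ bits.
Even if the nc-rank computations in Theorem~\ref{thm:HI} were free,
Theorem~\ref{thm:main} would save a factor $m^2n^{2+\omega/2}$ up to logarithms.
Moreover, we know of no published deterministic bound for a single such computation,
on general input, that is as low as $O(mn^4)$.

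Our method is as follows.
The dual variables can be taken to be two filtrations $F,G$ of $\KK^n$~\cite{HIOS}.
Each term of $A[c]$ defines an {\em exchange}, which repairs the $k$-th dual constraint
by lowering $F$ and raising $G$ by equal amounts.
We call $(F,G)$ an {\em equilibrium} if the $m$ exchanges, performed in turn,
lower $F$ by exactly one unit and raise $G$ by exactly one unit.
An equilibrium yields primal and dual solutions with gap $n$,
and so it replaces the usual certificate by a nonsingular blow-up.
We find an equilibrium by a monotone iteration, and accelerate the iteration in two ways.
One procedure raises a ceiling on $F$ by one unit in $O(mn^\omega\log n)$ time.
After $h$ such raises only $O(n/h)$ units remain unmatched.
A second procedure matches one more unit in $O(mn^3)$ time.
Balancing the two gives the exponent $2+\omega/2$.

\paragraph{Related work.}
The outline follows algorithms for the assignment problem.
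The gap $n$ corresponds to $\epsilon$-complementary slackness in the auction algorithm of
Bertsekas~\cite{Bertsekas}.
The division of a scaling phase into two parts is due to Gabow and Tarjan~\cite{GT}
and Orlin and Ahuja~\cite{OA}.
See~\cite{EneNguyen,Terao} for recent algorithms of these kinds for matroid intersection.
Our bounds concern general $A_k$; special classes such as rank-one matrices have faster algorithms.

Hamada and Hirai~\cite{HamadaHirai} and Hirai~\cite{Hirai26a} also optimize over filtrations
by treating one term at a time, using proximal and subgradient methods.
Kapovich, Leeb, and Millson~\cite{KLM} related semistability to fixed points of
compositions of nonexpansive maps on buildings.
For graphs our exchange is a comparator gate, and stable states of networks of such gates
were studied by Mayr and Subramanian~\cite{MS}.
We use the observation of Crandall and Tartar~\cite{CT} that a monotone map preserving a sum is nonexpansive.
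Our first procedure adapts band reduction of matrices~\cite{Schonhage,BLS} to nonlinear maps on subspaces.
The second was suggested by the way a rotor-router walk settles into an Euler tour~\cite{YWB},
and its basis update resembles that of~\cite{CEM}.

In other recent directions, the nc-rank was shown to be in NC~\cite{CGGRT},
a new first-order algorithm for it over the complex numbers was given in~\cite{DSW},
and the polytopes defined by small blow-ups were studied in~\cite{Hirai26b,Iwamasa}.

\paragraph{Organization.}
Section~\ref{sec:pre} recalls the duality for $\deg\Det$ and introduces filtrations and exchanges.
Section~\ref{sec:alg} proves Theorem~\ref{thm:main}.
Section~\ref{sec:ext} proves Theorem~\ref{thm:strong} and treats rational input.

\section{Preliminaries}\label{sec:pre}
Let $V$ and $W$ be two copies of $\KK^n$, and regard each $A_k$ as a map $V\to W$.
For $\alpha\in\ZZ^n$, let $(t^\alpha)$ be the diagonal matrix with entries $t^{\alpha_i}$.
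Inverses, sums and intersections of subspaces, and extensions of bases in $\KK^n$
take $O(n^\omega)$ time.
So does the {\em generalized Bruhat decomposition} $B=LJR$ of an $n\times n$ matrix,
in which $L$ and $R$ are nonsingular lower and upper triangular matrices
and $J$ is a partial permutation matrix; see~\cite{DPS}.

\subsection{The degree of the Dieudonn\'e determinant}
Write $\Delta(c):=\deg\Det A[c]$. We need only two facts about this quantity.

\begin{Thm}[\cite{Hirai19}]
$\Delta(c)$ is the optimal value, possibly $-\infty$, of
\begin{eqnarray*}
{\rm (D)}\quad {\rm Min.} && -\deg\det P-\deg\det Q\\
{\rm s.t.} && \deg(PA_kQ)_{ij}+c_k\le0\quad\mbox{for all }i,j,k,\\
&& P,Q\in GL_n(\KK(t)).
\end{eqnarray*}
\end{Thm}

\begin{Thm}[\cite{HI}]
If $\Delta$ is finite, there is an integral polytope $\ncNewton A$ such that,
for every $c\in\ZZ^m$, $\Delta(c)$ is the optimal value of
\[
{\rm LP}[c]:\quad {\rm Max.}\ \ c^\top u\quad{\rm s.t.}\ \ u\in\ncNewton A.
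\]
\end{Thm}
Consequently, $u\in\ncNewton A$ if and only if $c^\top u\le\Delta(c)$ for all $c\in\ZZ^m$.

\subsection{Filtrations}
A {\em filtration} of a finite-dimensional space $E$ is a sequence $F=(F_i)_{i\in\ZZ}$ of subspaces
with $F_i\supseteq F_{i+1}$, such that $F_i=E$ for small $i$ and $F_i=0$ for large $i$.
We store it as a {\em weighted basis}.
This is a basis of $E$ whose vectors carry integer {\em heights},
such that the vectors of height at least $i$ span $F_i$.
The {\em weight} of $F$ is the sum of the heights,
\[
|F|:=\sum_i i\dim F_i/F_{i+1}.
\]
Write $F\le F'$ if $F_i\subseteq F'_i$ for all $i$. In this case $|F'|-|F|=\sum_i\dim F'_i/F_i$.
Termwise sum and intersection are denoted by $\vee$ and $\wedge$. They satisfy
\begin{equation}\label{eq:mod}
|F\vee F'|+|F\wedge F'|=|F|+|F'|.
\end{equation}
For $a\in\ZZ$, the {\em shift} $F+a$ adds $a$ to all heights, so $(F+a)_i=F_{i-a}$.
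For a subspace $U\subseteq E$, the filtration $F$ induces filtrations of $U$ and $E/U$
by intersection and projection, and their weights add up to $|F|$.

A {\em pair} $X=(F,G)$ consists of filtrations of $V$ and $W$.
We identify it with the filtration $F\oplus G$ of $V\oplus W$, so that $|X|=|F|+|G|$.
Its {\em value} is $\val X:=|G|-|F|$. It is {\em feasible for $c$} if
\[
A_kF_i\subseteq G_{i+c_k}\quad\mbox{for all }i,k.
\]
The next lemma restates the duality for monomial matrices in~\cite{HIOS}. We include a short proof.

\begin{Lem}\label{lem:dual}
$\Delta(c)$ is the infimum of $\val X$ over the feasible pairs $X$.
\end{Lem}
\begin{proof}
Let the columns of $T$ and of $S^{-1}$ be weighted bases of $F$ and $G$,
with height vectors $\beta$ and $\alpha$. The pair is feasible if and only if
\begin{equation}\label{eq:feas}
(SA_kT)_{ij}\ne0\ \Longrightarrow\ \alpha_i\ge\beta_j+c_k.
\end{equation}
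This says that $(P,Q)=((t^{-\alpha})S,\,T(t^\beta))$ is feasible in (D),
and its objective value is $\val X$.

Conversely, let $(P,Q)$ be feasible in (D).
By the Smith--McMillan form~\cite[Section 5.1]{Murota}, write
$P=S'(t^{-\alpha})\tilde S$ and $Q=\tilde T(t^\beta)T'$,
where $S',\tilde S,\tilde T,T'$ and their inverses have entries of degree at most $0$.
The objective value is $\sum_i\alpha_i-\sum_j\beta_j$, and
$\deg(\tilde SA_k\tilde T)_{ij}\le\alpha_i-\beta_j-c_k$.
Hence the values $S,T\in GL_n(\KK)$ of $\tilde S,\tilde T$ at $t=\infty$ satisfy~(\ref{eq:feas}).
\end{proof}

For the cost $0$, the pair with all heights zero is feasible, and doubling all heights preserves feasibility.
Replacing $G$ by $G+C$ compensates for a change of the costs by at most $C$. Therefore
\begin{equation}\label{eq:zero}
\Delta(0)\in\{0,-\infty\},\qquad \Delta(0)-nC\le\Delta(c)\le\Delta(0)+nC.
\end{equation}

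\subsection{Exchanges and splittings}\label{subsec:exchange}
For a linear map $B:V\to W$ and $a\in\ZZ$, define the {\em exchange}
$\gamma_{B,a}(F,G):=(F',G')$ by
\[
F'_i:=F_i\cap B^{-1}G_{i+a},\qquad G'_{i+a}:=G_{i+a}+BF_i,
\]
where $B^{-1}$ denotes the preimage.
For example, $\gamma_{I,0}(F,G)=(F\wedge G,F\vee G)$.

\begin{Lem}\label{lem:exchange}
\begin{itemize}
\item[{\rm (1)}] $\gamma_{B,a}$ is monotone and commutes with shifts.
\item[{\rm (2)}] $F'\le F$, $G\le G'$, and $BF'_i\subseteq G'_{i+a}$ for all $i$.
If $BF_i\subseteq G_{i+a}$ for all $i$, then $(F',G')=(F,G)$.
\item[{\rm (3)}] $B$ induces isomorphisms $F_i/F'_i\to G'_{i+a}/G_{i+a}$.
Hence $|F'|+|G'|=|F|+|G|$.
\item[{\rm (4)}] In $O(n^\omega)$ time one can compute $(F',G')$,
as well as weighted bases of $F$ and $G$ in which $B$ is a partial permutation matrix.
\end{itemize}
\end{Lem}
\begin{proof}
(1)--(3) follow from the definition.
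For (4), order the basis of $F$ by nonincreasing heights and that of $G$ by nondecreasing heights,
and decompose the matrix of $B$ as $LJR$.
The triangular factors give new weighted bases of the same filtrations, in which $B$ is $J$.
If basis vectors $v$ and $w=Bv$ have heights $\beta$ and $\alpha$,
the exchange replaces these heights by $\min(\beta,\alpha-a)$ and $\max(\alpha,\beta+a)$.
The other heights stay the same.
\end{proof}
With $B=I$, part (4) gives a common basis of any two filtrations.

We shall need a second description of an exchange.
For a subspace $N$ of a space $K$, the {\em splitting} along $N$ sends a subspace $U\subseteq K$ to
\[
\sigma_N(U):=(U\cap N)\oplus(U+N)/N\ \subseteq\ N\oplus K/N.
\]
It is monotone, preserves dimension, and acts termwise on filtrations.
Take $K=V\oplus W$ and $N=\{(v,-Bv)\mid v\in V\}$, and identify $N\oplus K/N$ with $K$ by
\begin{equation}\label{eq:ident}
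(v,-Bv)\mapsto(v,0),\qquad (v,w)+N\mapsto(0,Bv+w).
\end{equation}
Then $\sigma_N((F+a)\oplus G)=(F'+a)\oplus G'$.
Lemma~\ref{lem:exchange}~(4) also gives a weighted basis of $(F+a)\oplus G$ that contains a basis of $N$:
whenever $w=Bv$, replace the lower of $(v,0)$ and $(0,w)$ (either one in a tie) by $(v,-w)$.

\section{Algorithm}\label{sec:alg}
\subsection{Equilibria}
For a cost vector $c$ and a pair $X=(F,G)$, define
\[
(F^0,G^0):=X,\qquad (F^k,G^k):=\gamma_{A_k,c_k}(F^{k-1},G^{k-1}),\qquad \Pi(X):=(F^m,G^m).
\]
By Lemma~\ref{lem:exchange}, $\Pi$ is monotone, commutes with shifts, preserves weight,
and fixes feasible pairs.
The pair $\Pi(X)$ is always feasible, since the $k$-th constraint holds after the $k$-th exchange,
and later exchanges only lower $F$ and raise $G$.
We call $X$ an {\em equilibrium for $c$} if
\[
\Pi(F,G)=(F-1,G+1).
\]

\begin{Thm}\label{thm:eq}
Let $X$ be an equilibrium for $c$, and let $u_k:=|F^{k-1}|-|F^k|$.
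\begin{itemize}
\item[{\rm (1)}] $\val\Pi(X)=c^\top u+n$.
\item[{\rm (2)}] $\tilde c^\top u\le\Delta(\tilde c)$ for every $\tilde c\in\ZZ^m$.
Thus $\Delta$ is finite and $u\in\ncNewton A$.
\end{itemize}
\end{Thm}
\begin{proof}
(1). Let $d_{ki}:=\dim F^{k-1}_i/F^k_i=\dim G^k_{i+c_k}/G^{k-1}_{i+c_k}$, so that $u_k=\sum_id_{ki}$.
The equilibrium condition reads $F^m_i=F^0_{i+1}$ and $G^0_j=G^m_{j+1}$. Hence
\[
\dim F^0_i/F^0_{i+1}=\sum_kd_{ki},\qquad \dim G^m_j/G^m_{j+1}=\sum_kd_{k,j-c_k}.
\]
It follows that $|F^0|=\sum_{k,i}i\,d_{ki}$ and $|G^m|=\sum_{k,i}(i+c_k)d_{ki}$.
Since $|F^m|=|F^0|-n$, we obtain (1).

(2). Let $(\tilde F,\tilde G)$ be feasible for $\tilde c$.
For $U\subseteq V$, let $f(U)$ be the weight of the filtration that $\tilde F$ induces on $U$.
Define $g$ on subspaces of $W$ from $\tilde G$ in the same way.
Consider the isomorphism
\[
A_k:\ F^{k-1}_i/F^k_i\ \longrightarrow\ G^k_{i+c_k}/G^{k-1}_{i+c_k},
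\]
and filter its two sides by the images of $F^{k-1}_i\cap\tilde F_j$ and of
$G^k_{i+c_k}\cap\tilde G_j$ $(j\in\ZZ)$.
It maps the $j$-th term on the left into the $(j+\tilde c_k)$-th term on the right.
Comparing weights gives
\[
g(G^k_{i+c_k})-g(G^{k-1}_{i+c_k})\ \ge\ f(F^{k-1}_i)-f(F^k_i)+\tilde c_kd_{ki}.
\]
Sum over $i$ and $k$; only finitely many of these inequalities have nonzero terms.
The left side becomes $\sum_j(g(G^m_j)-g(G^m_{j+1}))=g(W)=|\tilde G|$.
The right side becomes $\sum_i(f(F^0_i)-f(F^0_{i+1}))+\tilde c^\top u=|\tilde F|+\tilde c^\top u$.
Now apply Lemma~\ref{lem:dual}.
\end{proof}

An equilibrium may exist even when the ordinary determinant of $A$ vanishes.
Let $A_1,A_2,A_3$ be the $3\times3$ matrices $E_{ij}-E_{ji}$ for $ij=12,23,13$, and let $c=0$.
The standard bases, with heights $(1,0,1)$ in $V$ and $(0,0,-1)$ in $W$,
form an equilibrium with $u=(1,1,1)$.

Multiplying the costs by $n+1$ closes the gap in Theorem~\ref{thm:eq}.

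\begin{Lem}\label{lem:round}
Let $X$ be an equilibrium for $(n+1)c$, with associated vector $u$.
Then $\Delta(c)=c^\top u$, and $u$ is optimal for ${\rm LP}[c]$.
This vector and an optimal solution of {\rm (D)} are obtained from $X$ in $O(mn^\omega)$ time.
\end{Lem}
\begin{proof}
For $\theta=0,\ldots,n$, replace every height $z$ of $\Pi(X)$ by $\lfloor(z+\theta)/(n+1)\rfloor$.
By~(\ref{eq:feas}), each of the resulting pairs is feasible for $c$.
Since $\sum_\theta\lfloor(z+\theta)/(n+1)\rfloor=z$, their values add up to $(n+1)c^\top u+n$.
So one of them has value at most $c^\top u$.
On the other hand, $c^\top u\le\Delta(c)$ by Theorem~\ref{thm:eq}~(2).
\end{proof}

\subsection{Auction algorithm}
In this subsection we fix a cost vector $c$, a feasible pair $\bar X=(\bar F,\bar G)$,
and an integer $\Gamma\ge0$ such that
\[
\val\bar X\le\Delta(c)+\Gamma.
\]
For a pair $X=(F,G)$, write $F^+:=F^m+1$. Note that $F^+\le F+1$.
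For a filtration $Z$ of $V$, called a {\em ceiling}, define
\[
\Psi_Z(X):=\bigl(F^+\wedge Z,\ (G^m-1)\vee\bar G\bigr).
\]
This is monotone in $X$ and in $Z$, and
\begin{equation}\label{eq:sub}
\Psi_{Z+1}(X+1)\le\Psi_Z(X)+1.
\end{equation}
A {\em state} is a pair $X$ with $\bar F\le F\le F^+$ and $G=(G^m-1)\vee\bar G$.
Every fixed point $X\ge\bar X$ of $\Psi_Z$ is a state.
The {\em deficiency} of a state is $\delta(X):=|F^+|-|F|$.
A state of deficiency zero is an equilibrium.
Indeed, $F^m=F-1$ gives $|G^m|=|G|+n$, and then $G^m-1\le G$ holds with equality.

We use two procedures.
The first produces states $X^{(0)}\le X^{(1)}\le\cdots$, where $X^{(s)}$ is a fixed point of $\Psi_{\bar F+s}$.
We start from $X^{(0)}:=\bar X$, which is fixed by $\Psi_{\bar F}$ and has deficiency $n$.
\begin{description}
\item[Lift:] Given $X^{(s)}$, iterate $\Psi_{\bar F+s+1}$ from $X^{(s)}$, and return the limit $X^{(s+1)}$.
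\end{description}
The iterates increase by monotonicity, and by~(\ref{eq:sub}) they stay below $X^{(s)}+1$.
So the limit exists, and $X^{(s)}\le X^{(s+1)}\le X^{(s)}+1$.

\begin{Lem}\label{lem:ceiling}
$(s+1)\,\delta(X^{(s)})\le n+\Gamma$.
\end{Lem}
\begin{proof}
Let $X=(F,G):=X^{(s)}$ and $\delta:=\delta(X)$.
For a filtration $Y$ of $V$ and $r\in\ZZ$, put
\[
e_r(Y):=|Y\vee(\bar F+r)|-|\bar F+r|=|Y|-|Y\wedge(\bar F+r)|.
\]
For filtrations of $W$, use $\bar G$ instead of $\bar F$.
This quantity is monotone in $Y$, vanishes for large $r$, and satisfies $e_r(Y+1)=e_{r-1}(Y)$.

Since $\Pi$ fixes $\bar X+r$, we have $\Pi(X)\vee(\bar X+r)\le\Pi(X\vee(\bar X+r))$.
Since $\Pi$ preserves weight, this gives
\begin{equation}\label{eq:nonexp}
e_r(F^m)+e_r(G^m)\le e_r(F)+e_r(G).
\end{equation}
From $G=(G^m-1)\vee\bar G$ we get $e_r(G)=e_{r+1}(G^m)$ for $r\ge0$.
From $F=F^+\wedge(\bar F+s)$ we get $e_r(F)=e_{r-1}(F^m)-\delta$ for $r\le s$,
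and $e_r(F)\le e_{r-1}(F^m)$ for $r>s$.
Summing~(\ref{eq:nonexp}) over $r\ge0$ and cancelling yields
\[
(s+1)\delta\le e_{-1}(F^m)-e_0(G^m).
\]
As $F^m\ge\bar F-1$ and $G^m\ge\bar G$, the right side equals $n+\val\bar X-\val\Pi(X)$.
This is at most $n+\Gamma$, because $\Pi(X)$ is feasible.
\end{proof}

In particular, $X^*=(F^*,G^*):=X^{(n+\Gamma)}$ is an equilibrium, and
\begin{equation}\label{eq:star}
\bar X\le X^*\le\bar X+(n+\Gamma).
\end{equation}
We use $X^*$ only as an upper bound.
Let $H$ be $n+\Gamma$ plus the largest height of $\bar F$.
Every pair $X\le X^*$ satisfies $\Psi_Z(X)\le X^*$ for all $Z$.
It also satisfies $F^+\le F^*$, so the heights of $F^+$ are at most $H$.

The second procedure releases one unit of deficiency and holds back the others.
\begin{description}
\item[Search:] Given a state $X\le X^*$ of deficiency $\delta>0$, find a common basis
$v_1,\ldots,v_n$ of $F$ and $F^+$, in which $v_1,\ldots,v_\delta$ are the vectors that are one unit higher in $F^+$.
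Define $Z$ by giving $v_2,\ldots,v_\delta$ their heights in $F$, and giving all the other $v_j$ height $H$.
Iterate $\Psi_Z$ from $X$, and return the limit.
\end{description}

\begin{Lem}\label{lem:search}
{\bf Search} returns a state $X'$ with $X\le X'\le X^*$ and $\delta(X')\le\delta-1$.
Each iteration that changes the pair increases its weight by exactly one.
\end{Lem}
\begin{proof}
The first iteration raises $v_1$ by one and changes nothing else.
So the iterates increase, and they stay below $X^*$.
If $X_1\le X_2$, then $|\Psi_Z(X_2)|-|\Psi_Z(X_1)|\le|X_2|-|X_1|$,
because $\Pi$ preserves weight and a meet or join with a fixed filtration does not increase codimensions.
This proves the last statement.

Let $X'=(F',G')$, and let $Z'$ be obtained from $Z$ by raising $v_2,\ldots,v_\delta$ by one.
We have $F'^+\le F'+1\le Z+1$, and the heights of $F'^+$ are at most $H$. Hence $F'^+\le Z'$.
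By $F'=F'^+\wedge Z$ and~(\ref{eq:mod}),
\[
\delta(X')=|F'^+\vee Z|-|Z|\le|Z'|-|Z|=\delta-1.\qedhere
\]
\end{proof}

\begin{description}
\item[Algorithm: Auction]
\item[Input:] $c,\bar X,\Gamma$ as above, and an integer $h$ with $0\le h\le n$.
\item[Output:] An equilibrium for $c$.
\item[1:] Apply {\bf Lift} $h$ times to obtain $X\leftarrow X^{(h)}$.
\item[2:] While $\delta(X)>0$, replace $X$ by the result of {\bf Search}. Then output $X$.
\end{description}

Evaluating $\Psi_Z$ afresh in every iteration would be too slow.
The running time comes from the next two propositions,
which are proved in Sections~\ref{subsec:lift} and~\ref{subsec:search}.

\begin{Prop}\label{prop:lift}
{\bf Lift} can be implemented in $O(mn^\omega\log n)$ time.
\end{Prop}

\begin{Prop}\label{prop:search}
{\bf Search} can be implemented in $O(mn^3+mnT)$ time, where $T:=|X'|-|X|$.
\end{Prop}

Suppose that $\Gamma\le3n$.
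By Lemmas~\ref{lem:ceiling} and~\ref{lem:search}, step 2 makes at most $4n/(h+1)$ calls.
By~(\ref{eq:star}), their values of $T$ add up to at most $8n^2$.
Thus {\bf Auction} takes $O(hmn^\omega\log n+mn^4/(h+1))$ time.
For $h:=\lceil n^{2-\omega/2}/\sqrt{\log_2n}\,\rceil$, this is
\begin{equation}\label{eq:phase}
O\bigl(mn^{2+\omega/2}\sqrt{\log n}\bigr).
\end{equation}

\subsection{Cost-scaling}
Adding $C$ to all costs shifts $G$ by $C$ in every feasible pair and adds $nC$ to $\Delta$.
So we may assume that $c\ge0$. All calls below use the value of $h$ just chosen.
\begin{description}
\item[Algorithm: Auction with Cost-Scaling]
\item[Input:] $A_1,\ldots,A_m$ and $c\in\ZZ^m$ with $c\ge0$.
\item[Output:] $\Delta(c)$ and, if it is finite, optimal solutions of (D) and LP$[c]$.
\item[0:] Run {\bf Auction} for the cost $0$, with $\Gamma=0$ and all heights of $\bar X$ zero.
If it does not produce an equilibrium $X$ within its time bound~(\ref{eq:phase}), output $-\infty$ and stop.
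\item[1:] Let $\kappa\ge0$ be minimum with $2^\kappa>(n+1)\max_kc_k$, and let
$c^{(\theta)}_k:=\lfloor(n+1)c_k/2^{\kappa-\theta}\rfloor$.
\item[2:] For $\theta=1,\ldots,\kappa$, do the following.
Compute $\Pi(X)$ for $c^{(\theta-1)}$, double all its heights, and add $1$ to the heights in $W$.
Call the result $\bar X$.
Run {\bf Auction} for $c^{(\theta)}$ with $\Gamma=3n$, and let $X$ be its output.
\item[3:] Apply Lemma~\ref{lem:round} to $X$.
\end{description}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Delta(c)$ is finite, then $\Delta(0)=0$ by~(\ref{eq:zero}), and step 0 succeeds.
Otherwise no equilibrium exists, by Theorem~\ref{thm:eq}. So step 0 is correct.

We have $c^{(0)}=0$, $c^{(\kappa)}=(n+1)c$, and
$2c^{(\theta-1)}_k\le c^{(\theta)}_k\le2c^{(\theta-1)}_k+1$.
Hence $\bar X$ in step 2 is feasible for $c^{(\theta)}$ by~(\ref{eq:feas}).
Let $u\ge0$ be the vector of the previous equilibrium. By Theorem~\ref{thm:eq},
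\[
\val\bar X=2\bigl((c^{(\theta-1)})^\top u+n\bigr)+n\le(c^{(\theta)})^\top u+3n\le\Delta(c^{(\theta)})+3n.
\]
Thus $\Gamma=3n$ is valid.
There are $O(\log(nC))$ calls, and each takes time~(\ref{eq:phase}).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lift}}\label{subsec:lift}
We first write $\Psi_Z$ in terms of splittings.
Let $K:=V\oplus W\oplus V\oplus W$ and $M:=m+2$, and start from the filtration $F\oplus G\oplus Z\oplus\bar G$.
Apply the $m$ exchanges to the first two summands.
Then apply $\gamma_{I,0}$ to $(F^m+1,Z)$, and finally to $(\bar G,G^m-1)$.
The first two summands now hold $\Psi_Z(X)$.
By Section~\ref{subsec:exchange}, this computation consists of $M$ splittings along fixed subspaces
$N_1,\ldots,N_M$ of $K$, before and after which the four summands are shifted by fixed integers.
We call the $k$-th splitting {\em stage $k$}.

This suggests the following definition.
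A {\em circuit} of length $M$ on a space $E$ is a map on the subspaces of $E$ of the form
\[
\phi(U)=\{e\in E\mid(y,e)\in R\mbox{ for some }y\in\sigma_M\cdots\sigma_1(U)\}.
\]
Here each $\sigma_k$ is a splitting of $E$ followed by an isomorphism onto $E$,
and $R$ is a subspace of $E\oplus E$. These data are given as matrices.
Since intersections and projections do not increase codimensions,
\begin{equation}\label{eq:lip}
U\subseteq U'\ \Longrightarrow\ \phi(U)\subseteq\phi(U')\ \mbox{ and }\ \dim\phi(U')/\phi(U)\le\dim U'/U.
\end{equation}
Hence $0\subseteq\phi(0)\subseteq\phi^2(0)\subseteq\cdots$, and the increments in dimension are nonincreasing.
Let $d:=\dim E$.

\begin{Lem}\label{lem:restrict}
For $U_-\subseteq U_+\subseteq E$, the map $U/U_-\mapsto((\phi(U)\cap U_+)+U_-)/U_-$
is a circuit of length $M$ on $U_+/U_-$. It is computable in $O(Md^\omega)$ time.
\end{Lem}
\begin{proof}
Consider one splitting $\sigma_N$, and put $N':=((U_+\cap N)+U_-)/U_-$.
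There are natural isomorphisms
\[
N'\cong(U_+\cap N)/(U_-\cap N),\qquad (U_+/U_-)/N'\cong(U_++N)/(U_-+N).
\]
For $U_-\subseteq U\subseteq U_+$, the modular law gives $(U/U_-)\cap N'=((U\cap N)+U_-)/U_-$.
So these isomorphisms carry $\sigma_{N'}(U/U_-)$ to $\sigma_N(U)/\sigma_N(U_-)$.
Repeat this for the next splitting, using the images of $U_-$ and $U_+$, and so on.
Finally, compose $R$ with the linear relations that pass out of the last subquotient and into $U_+/U_-$.
Each of these constructions takes $O(d^\omega)$ time.
\end{proof}

\begin{Lem}\label{lem:lfp}
The limit of $\phi^r(0)$ is computable in $O(Md^\omega\log(2d))$ time.
\end{Lem}
\begin{proof}
Call a sequence $U_0\subseteq U_1\subseteq\cdots$ a {\em $b$-chain} if $U_0=\phi^r(0)$ for some $r$ and,
for all $p\ge0$,
\[
\phi(U_p)\subseteq U_{p+1},\qquad \dim U_{p+1}/U_p\le b,\qquad \dim U_p\ge\min(d,pb).
\]
Let $d'$ be the least power of two with $d'\ge d$. Then $0,E,E,\ldots$ is a $d'$-chain.
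We show how to turn a $b$-chain into a $(b/2)$-chain in $O(Md^\omega)$ time,
for each power of two $b$ with $2\le b\le d'$.

{\em Construction.}
Let $L:=2d'/b$. We define subspaces $U^s_p$ for $0\le s\le p\le2L$, row by row, starting with $U^0_p:=U_p$.
For $s\ge1$, put
\[
\tilde U^s_p:=\begin{cases}
U^{s-1}_{s-1}+\phi(U^{s-1}_{s-1})&\mbox{if }p=s,\\
U^{s-1}_{p-1}+\phi(U^s_{p-1})&\mbox{if }p>s.
\end{cases}
\]
If $s\le L$, let $U^s_p:=\tilde U^s_p$.
If $s>L$, let $U^s_p$ be any subspace between $\tilde U^s_p$ and $U^{s-1}_p$ of dimension
\begin{equation}\label{eq:pad}
\min\bigl(\dim U^{s-1}_p,\ \dim U^{s-1}_{p-1}+b/2\bigr).
\end{equation}
We show by induction that this choice is possible and that, whenever the terms are defined,
\begin{equation}\label{eq:array}
U^{s-1}_{p-1}\subseteq U^s_p\subseteq U^{s-1}_p,\qquad
U^s_{p-1}+\phi(U^s_{p-1})\subseteq U^s_p,\qquad
\dim U^s_p/U^s_{p-1}\le b.
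\end{equation}
The argument of $\phi$ in $\tilde U^s_p$ lies in $U^{s-1}_{p-1}$.
So $\tilde U^s_p\subseteq U^{s-1}_p$, by the second relation for row $s-1$.

Put $g^s_p:=\dim U^s_p/U^{s-1}_{p-1}$, and define $\tilde g^s_p$ from $\tilde U^s_p$ in the same way.
For $p>s$, we have $\phi(U^{s-1}_{p-2})\subseteq U^{s-1}_{p-1}$, so~(\ref{eq:lip}) gives
$\tilde g^s_p\le g^s_{p-1}$.
Likewise, $\phi(U^{s-2}_{s-2})\subseteq U^{s-1}_{s-1}$ gives $\tilde g^s_s\le g^{s-1}_{s-1}$ for $s\ge2$.
For $s\le L$ we have $U^s_s=\phi^{r+s}(0)$, and therefore
\begin{equation}\label{eq:incr}
\tilde g^{L+1}_{L+1}=\dim\phi(U^L_L)/U^L_L\le d/(L+1)<b/2.
\end{equation}
Hence $\tilde g^s_p\le b/2$ for all $s>L$, and the choice~(\ref{eq:pad}) is possible.
The inclusions in~(\ref{eq:array}) now follow from the definition.
For the last claim, write
\[
\dim U^s_p/U^s_{p-1}=\dim U^{s-1}_{p-1}/U^{s-1}_{p-2}+g^s_p-g^s_{p-1}.
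\]
This is at most $b$ if $g^s_p\le g^s_{p-1}$.
Otherwise $s>L$ and $g^s_{p-1}<b/2$.
Then $U^s_{p-1}=U^{s-1}_{p-1}$ by~(\ref{eq:pad}), and the left side is $g^s_p\le b/2$.

We have $U^L_p\supseteq U_{p-L}$. Induction with~(\ref{eq:pad}) then gives
\[
\dim U^s_p\ge\min\bigl(d,\ (p-s)b+(s-L)b/2\bigr)\qquad(s\ge L).
\]
Consequently $U^L_L,U^{L+1}_{L+1},\ldots,U^{2L}_{2L}=E,E,\ldots$ is a $(b/2)$-chain.

{\em Computation.}
Let $\ell$ be a power of two, and let $s_0\le p_0$ be multiples of $\ell$.
A {\em block} of side $\ell$ consists of the positions $(s,p)$ with
$s_0<s\le s_0+\ell$, $p_0<p\le p_0+\ell$, and $s\le p$.
Its input is the row $U^{s_0}_p$ $(p_0\le p\le p_0+\ell)$ and, if $s_0<p_0$,
the column $U^s_{p_0}$ $(s_0\le s\le s_0+\ell)$.
Its output is its last row, its last column, and, if $s_0=p_0$, its diagonal.
Each of these is a chain of subspaces, which we store as one ordered basis with a list of dimensions.

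By~(\ref{eq:array}), all subspaces of the block and of its input lie between
\[
U_-:=U^{\min(s_0+\ell,\,p_0)}_{p_0}\quad\mbox{and}\quad U_+:=U^{s_0}_{p_0+\ell},
\]
and $\dim U_+/U_-\le2\ell b$.
Every value of $\phi$ used in the block lies in $U_+$ and is added to a subspace containing $U_-$.
So the block can be computed in $U_+/U_-$, using the circuit of Lemma~\ref{lem:restrict}.

Divide the block into at most four blocks of side $\ell/2$, and process them in lexicographic order.
For each of them, restrict the current circuit, recurse, and lift the output chains back.
Apart from the recursive calls, this takes $O(M(\ell b)^\omega)$ time.
A block of side $1$ takes $O(Mb^\omega)$ time.
Since $\omega>2$, the total for a block of side $\ell$ is $O(M(\ell b)^\omega)$.
For $\ell=2L$ this is $O(Md^\omega)$.

After $\log_2d'$ halvings we have a $1$-chain.
Apply the construction once more, with $b=1$ and only the positions $s\le p\le L$.
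The estimate in~(\ref{eq:incr}) shows that $\phi(U^L_L)=U^L_L$, so $U^L_L$ is the limit.
\end{proof}

We now prove Proposition~\ref{prop:lift}. Let $X:=X^{(s)}$ and $Z:=\bar F+s+1$.
For a filtration $Y$, put $\gr Y:=\bigoplus_iY_{i-1}/Y_i$.
Represent a filtration $Y'$ with $Y\le Y'\le Y+1$ by the subspace $\bigoplus_iY'_i/Y_i$ of $\gr Y$.

Evaluate $\Psi_Z(X)$ once, and let $Y^k$ be the input of stage $k$.
Apply the first part of the proof of Lemma~\ref{lem:restrict} to each interval $Y^k_i\subseteq Y^k_{i-1}$.
It shows that stage $k$ acts on the filtrations between $Y^k$ and $Y^k+1$ as a splitting of $\gr Y^k$.
In a weighted basis of $Y^k$ containing a basis of $N_k$, this splitting is along a coordinate subspace.
The isomorphism leading to the next stage is the change-of-basis matrix,
with the entries between different heights set to zero.

After the last stage, project onto the first two summands, that is, onto $\gr\Psi_Z(X)$.
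Then return to $\gr X$ by the linear relation spanned by the pairs
$(x+\Psi_Z(X)_i,\ x+X_i)$ with $x\in X_{i-1}$.
This relation is explicit in a common basis of $X$ and $\Psi_Z(X)$.

In $O(mn^\omega)$ time we have built a circuit $\phi$ on the $4n$-dimensional space
$\gr(X\oplus Z\oplus\bar G)$, with values in $\gr X$.
If $X\le X'\le X+1$, then also $X\le\Psi_Z(X')\le X+1$,
and $\phi$ sends the subspace representing $X'$ to the one representing $\Psi_Z(X')$.
Thus the limit of $\phi^r(0)$ represents $X^{(s+1)}$, and Lemma~\ref{lem:lfp} computes it.
Each vector in the reduced echelon basis of the limit involves a single height and lies in $V$ or in $W$.
Put these vectors in place of their pivots in the basis of $X$, one unit higher.
This gives a weighted basis of $X^{(s+1)}$. \qed

\subsection{Proof of Proposition~\ref{prop:search}}\label{subsec:search}
Let $X(0)=X,X(1),\ldots,X(T)=X'$ be the iterates in {\bf Search}.
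Let $Y^k(\tau)$ be the input of stage $k$ in the evaluation of $\Psi_Z(X(\tau))$.
For $1\le\tau\le T$, {\em step} $(\tau,k)$ is the change from $Y^k(\tau-1)$ to $Y^k(\tau)$.
Steps are ordered lexicographically, and we omit $k$ when it is fixed.

A step increases the weight by one.
So there is a unique $i$, the {\em level} of the step, with $Y(\tau)_{i+1}\ne Y(\tau-1)_{i+1}$.
A vector in $Y(\tau)_{i+1}\setminus Y(\tau-1)_{i+1}$ is called a {\em token} of the step.
It lies in $Y(\tau-1)_i$.
At most $\dim K=4n$ steps of one stage have the same level.
Our plan is to maintain bases in which tokens have few nonzero coordinates on average.

\paragraph{Data structure.}
Stage $k$ keeps a weighted basis ${\cal B}_k$ of $Y^k(\tau)$ that contains a basis of $N_k$.
Each of its vectors lies either in the sum of the two summands on which the stage acts,
or in one of the other two summands.
For $b\in{\cal B}_k$, let $\hat b$ be the image under~(\ref{eq:ident}) of $b$ if $b\in N_k$,
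and of $b+N_k$ otherwise; on the other two summands this identification is the identity.
The vectors $\hat b$, with the same heights, form a weighted basis $\hat{\cal B}_k$ of the output of the stage.
Each $\hat b$ lies in a single summand.
We also keep the matrix $J_k$ that expresses $\hat{\cal B}_{k-1}$ in the basis ${\cal B}_k$,
where $\hat{\cal B}_0:=\hat{\cal B}_M$.

Each vector of ${\cal B}_k$ has a {\em stamp} in $\{0,\ldots,\tau\}$, and we maintain the following invariant.
\begin{itemize}
\item[(I)] For all $i$ and $0\le s\le\tau$, the space $Y(s)_i+Y(\tau)_{i+1}$ is spanned by the vectors
of height greater than $i$ together with the vectors of height $i$ and stamp at most $s$.
\end{itemize}
Initially all stamps are $0$. The initialization takes $O(mn^\omega)$ time.

\paragraph{Executing a step.}
Consider step $(\tau,k)$, of level $i$, and suppose that the coordinates of a token are known.
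Discard its components of height greater than $i$.
The remaining vector $v$ is still a token.
Let $S$ be the set of basis vectors occurring in $v$; they all have height $i$.
Scale $v$ so that one coefficient is $1$.
Write $v=v'+v''$, where $v'$ collects the terms in $N_k$.
Let $b'$ and $b''$ be vectors of largest stamp occurring in $v'$ and $v''$, when these parts are nonzero.
\begin{itemize}
\item If only one of $b',b''$ exists, replace it by $v$.
\item If both exist, replace $b''$ by $v$ and $b'$ by $v'$.
Give $v'$ height $i$ and the smaller of the stamps of $b'$ and $b''$.
\end{itemize}
In both cases $v$ receives height $i+1$ and stamp $\tau$.
So the largest stamp in $S$ is removed, and the stamp $\tau$ is added.
The new basis is a weighted basis of $Y(\tau)$ and contains a basis of $N_k$.
The condition on summands is preserved, because the tokens passed between stages lie in single summands.

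Invariant (I) needs checking only for this $i$ and for $s<\tau$,
where the required space is the old one plus $\KK v$.
In the first case, this follows from the choice of the largest stamp.
In the second case, there are three possibilities.
If $s$ is less than both stamps, the spanning set simply gains $v$.
If $s$ is at least the smaller stamp but less than the larger,
the vector with the smaller stamp may be replaced in the old spanning set by its part $v'$ or $v''$.
This part is then replaced by $v$ and $v'$, which together span $v'$ and $v''$.
If $s$ is at least both stamps, the old space already contains $v$, and the span does not change.

The vector $\hat v$ has height $i+1$ and is a nonzero combination of old vectors $\hat b$ of height $i$.
So it is a token for the next step, and its coordinates form a column of the next matrix $J$.
The exception is the case where $k=M$ and $\hat v$ lies in one of the last two summands.
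Then $\Psi_Z(X(\tau))=X(\tau)$, so we stop and read $X'$ from $\hat{\cal B}_M$.
The first token is $v_1$, whose coordinates are computed directly.

The replacements require $O(|S|)$ elementary operations on the bases and on the two adjacent matrices $J$.
Thus a step takes $O(n|S|)$ time.

\paragraph{Sparsity.}
Define the {\em lag}
\[
r_k(\tau):=\max\{r\le\tau\mid Y^k(\tau)\le Y^k(\tau-r)+1\}.
\]
We have $r_k(0)=0$. For $\tau\ge1$ the lag is at least $1$, and comparing weights shows that it is at most $4n$.

The passage from $Y^k(\tau)$ to $Y^{k+1}(\tau)$, and from $Y^M(\tau)$ to $Y^1(\tau+1)$,
is given by a map independent of $\tau$.
This map is composed of a splitting, shifts of summands, and, in the latter case,
resetting the last two summands to $Z$ and $\bar G$.
All these operations preserve the relation $Y\le Y'+1$. Therefore
\begin{equation}\label{eq:lag}
\mbox{the lag is nondecreasing along the sequence of all steps.}
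\end{equation}

\begin{Lem}\label{lem:queue}
After step $(\tau,k)$, the positive stamps in ${\cal B}_k$ are $\tau-r_k(\tau)+1,\ldots,\tau$,
each occurring once.
In this step, $S$ consists of vectors of stamp $0$ and possibly the vector of least positive stamp.
The latter vector belongs to $S$ if and only if $r_k(\tau)=r_k(\tau-1)$.
\end{Lem}
\begin{proof}
The case $\tau=1$ is clear. Let $\tau\ge2$ and $a:=\tau-1-r_k(\tau-1)$.
By induction, the positive stamps before the step are $a+1,\ldots,\tau-1$.
By~(\ref{eq:lag}), $Y(\tau)\le Y(a+1)+1$, so $v\in Y(a+1)_i$.
By (I), every stamp in $S$ is $0$ or $a+1$.

Since $Y(\tau-1)\le Y(a)+1$, we have $Y(\tau-1)_{i+1}\subseteq Y(a)_i$.
So by (I), all stamps in $S$ are $0$ if and only if $v\in Y(a)_i$.
This is equivalent to $Y(\tau)\le Y(a)+1$, that is, to $r_k(\tau)>r_k(\tau-1)$.
Finally, $r_k(\tau)\le r_k(\tau-1)+1$ because $Y(\tau-1)\le Y(\tau)$.
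The update rule now gives the stated stamps.
\end{proof}

Fix a stage, and let $n_i$ be the number of vectors of height $i$ in its initial basis.
The number of vectors of height $i$ and stamp $0$ never increases.
So a step of level $i$ has $|S|\le1+n_i$. Summing over the steps of the stage,
\begin{equation}\label{eq:sparse}
\sum(|S|-1)\le4n\sum_in_i=16n^2.
\end{equation}
The total time over the $M$ stages is therefore $O(mn(T+n^2))$. \qed

\section{Strong polynomiality and rational input}\label{sec:ext}
\subsection{Strongly polynomial time algorithm}
Without scaling, $T$ may be large. We show that most steps can then be skipped.

\begin{Prop}\label{prop:skip}
{\bf Search} can be implemented in $O(mn^2(n+\log m))$ time, regardless of $T$.
\end{Prop}
\begin{proof}
We keep the notation of Section~\ref{subsec:search}.
Regard the vectors of positive stamp in each stage as a queue, ordered by stamp.
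Call a step {\em busy} if its level $i$ has $n_i>0$ in its stage, and {\em idle} otherwise.
Each stage has at most $16n^2$ busy steps.
By~(\ref{eq:sparse}), all busy steps together cost $O(mn^3)$.

In an idle step, $S$ consists of the head of the queue.
This vector is raised by one and moved to the tail; no vector or matrix changes.
A vector is never modified while it waits in a queue.
So an idle step $(\tau,k)$ of lag $r$ passes on the same vector $x$ as step $(\tau-r,k)$ did, one level higher.
This has two consequences.

First, the last step of {\bf Search} is busy, since otherwise the procedure would have stopped earlier.
Second, the step $(\tau',k')$ following an idle step has the same lag $r$.
Indeed, let $i$ be its level.
Then $x$ was a token of step $(\tau'-r,k')$, which had level $i-1$.
So $x$ lies in $Y^{k'}(\tau')_{i+1}$ but not in $Y^{k'}(\tau'-r-1)_i$.
Hence the lag is at most $r$, and equality holds by~(\ref{eq:lag}).

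Call a maximal run of steps with equal lag $r$ an {\em epoch}.
There are at most $4n$ epochs, and each of them ends with a busy step.
We execute the first $M$ steps of an epoch, or all its steps if it is shorter.
Every later step of the epoch has the same lag as the previous step of its stage.
By Lemma~\ref{lem:queue}, it removes the head of the queue and appends a vector one unit higher.
Suppose that after the first $M$ steps the queue of a stage has heights $z_0,\ldots,z_{r-1}$, from head to tail.
Number the subsequent steps of this stage from $0$.
As long as the epoch lasts, step number $qr+p$, with $0\le p<r$, has level $z_p+q$.

Thus the busy steps of the epoch can be predicted.
For each stage and each $p$, find the next busy step by binary search among the initial heights of the stage,
and keep these steps in one heap ordered by time.
Execute only the busy steps and their immediate successors.
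A successor reveals whether a new epoch has begun, in which case the heap is discarded.
All skipped steps are idle.
Before executing a step, bring the heights and queues of its stage and of the preceding stage up to date.
By the formula above this takes $O(n)$ time, and it needs no division when times are stored through $(q,p)$.

We execute $O(mn^2)$ steps in all, and the heaps and binary searches cost $O(mn^2\log(mn))$.
The bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Suppose that $A_l$ is a linear combination of other matrices $A_k$ with $c_k\ge c_l$.
Then deleting $A_l$ does not change the feasible pairs for $c$.
Insert the matrices one at a time, and whenever a linear dependence arises, delete a cheapest matrix occurring in it.
Each insertion is a pivot in dimension $n^2$.
So in $O(mn^4)$ time we reduce to the case $m\le n^2$.
Deleting matrices cannot increase $\Delta(\tilde c)$ for any $\tilde c$.
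Hence an optimal $u$ for the reduced instance, extended by zeros, is optimal for the original LP$[c]$.

Decide whether $\Delta$ is finite by step 0 of {\bf Auction with Cost-Scaling}.
If it is, let all heights of $\bar F$ be $0$ and all heights of $\bar G$ be $(n+1)C$.
This pair is feasible for $(n+1)c$, and $\Gamma=2n(n+1)C$ is valid by~(\ref{eq:zero}).
Run {\bf Auction} for $(n+1)c$ with $h=0$.
It makes at most $n$ calls of {\bf Search}, each taking $O(mn^3)$ time by Proposition~\ref{prop:skip}.
Finally, apply Lemma~\ref{lem:round}.
\end{proof}

In this algorithm, costs and heights are only added, subtracted, multiplied, and compared,
except that Lemma~\ref{lem:round} divides heights by $n+1$ to produce the dual solution.

\subsection{The case $\KK=\QQ$}
We do not claim a bound on the bit-length of field elements when the algorithms are run directly over $\QQ$.
Instead, we can use the modular reduction that Hirai and Ikeda adapted from Iwata and Kobayashi~\cite{IK}.
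Suppose that the entries of the $A_k$ are integers of absolute value at most $D\ge1$,
and let $\Delta_p$ be the function $\Delta$ for the matrices reduced modulo a prime $p$.
It is shown in~\cite[Section 4.4]{HI} that $\Delta_p\le\Delta$ for every $p$,
and that for each $c$ we have $\Delta_p(c)=\Delta(c)$ for one of the first $O(n^2\log(nD))$ primes.

Run either of our algorithms for each of these primes, and keep the largest value together with its vector $u$.
This value is $\Delta(c)$.
If it is finite, then $\tilde c^\top u\le\Delta_p(\tilde c)\le\Delta(\tilde c)$ for all $\tilde c$,
so $u\in\ncNewton A$. This proves the following.

\begin{Thm}
For $\KK=\QQ$, the value $\deg\Det A[c]$ and, if it is finite, an integral optimal solution of ${\rm LP}[c]$
are obtained from $O(n^2\log(nD))$ runs of the algorithm of Theorem~\ref{thm:main} or~\ref{thm:strong},
over prime fields whose sizes are polynomial in $n$ and $\log D$.
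\end{Thm}

\end{document}
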